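# Noiseless Juntas and Decision Trees under the Uniform Distribution: Hardness from Exponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a conditional lower bound for learning juntas and decision trees from noiseless, uniformly random examples. We assume that learning with errors (LWE) in dimension $N$, with a polynomial power-of-two modulus and modulus-to-noise ratio $N^{40}$, is secure against circuits of size $2^{\Omega(N)}$. Then weakly learning $(\log n)$-juntas, size-$n$ decision trees or $n$-term DNFs over $n$ variables takes time $n^{\Omega(\log n/(\log\log n)^2)}$, whatever the form of the hypothesis. Under this assumption, the quasipolynomial running time of spectral methods such as Harmonica is optimal up to a factor $(\log\log n)^2$ in the exponent. Security $2^{\Omega(N^\beta)}$ for some $\beta>1/2$ already excludes polynomial time. The previous lower bound from LWE needs an input distribution that is far from uniform.

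The main tool is an exact, unconditional reduction. It turns nine LWE samples with bounded noise of known distribution into one uniformly random example of a deterministic function of the secret. The modulus need only be polynomial in the width of the noise, however many examples are produced.

## 1 Introduction

Tuning a large learning system means minimizing an expensive function of many discrete choices. Hazan, Klivans and Yuan [HKY17] model this objective as
$$f:\{-1,1\}^n\to\mathbb R$$
and study it in a setting with three features:

1. Evaluations of $f$ are costly, so few should be used.
2. The evaluation points are independent and uniform, so they can be processed in parallel.
3. The function is close to a sparse low-degree polynomial, such as a small decision tree.

Their algorithm, Harmonica, needs only polynomially many evaluations. Its computation is far more expensive: $n^{O(d)}$ for degree $d$, and $n^{O(\log s)}$ for a tree of size $s$ at constant accuracy. It pays this price even when every evaluation is exact.

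Is the price necessary? The simplest test case is a *$k$-junta*, an objective in which only $k$ unknown hyperparameters matter. Whether $(\log n)$-juntas can be learned from uniform examples in polynomial time is a long-standing question [BL97, MOS04]. With noisy labels, the problem contains sparse parity with noise. With exact labels that argument is unavailable, since Gaussian elimination learns parities.

### 1.1 Our contribution

We show that exact labels do not remove the difficulty, provided LWE is sufficiently hard (Assumption 2). The results are as follows.

- **An exact noise-removal reduction (Lemma 5).** We convert LWE samples into noiseless examples with perfectly uniform inputs. The noise may have any known distribution on $M$ consecutive integers, where $M$ is a power of two. The modulus may be any power of two that is at least $(2M)^{40}$. This step needs no hardness assumption.

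- **Nearly optimal lower bounds under the uniform distribution (Theorem 4, Corollary 7).** Under exponential hardness of LWE, weakly learning $k$-juntas takes time
$$n^{\Omega\left(k/(\log k\,\log\log n)\right)}$$
for $k\le\log n$, whenever the fraction in the exponent exceeds a large constant. The same bound holds for decision trees, DNFs and intersections of halfspaces of size $2^k$.

- **A lower bound for optimization (Corollary 8).** Under the same conditions, this much time is needed to minimize a $k$-junta plus a linear function from exact uniform evaluations. Such a function is easy to minimize once it is known.

### 1.2 Previous work

**Learning decision trees and juntas.** Quasipolynomial algorithms from random examples go back to Ehrenfeucht and Haussler [EH89], Verbeurgt [Ver90], and Linial, Mansour and Nisan [LMN93]. For juntas, Mossel, O'Donnell and Servedio [MOS04] and Valiant [Val15] lowered the exponent from $k$ to about $0.7k$ and $0.6k$. Trees can be learned in polynomial time with membership queries [KM93], or under a randomly perturbed product distribution [KST09].

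**Lower bounds.** Statistical query algorithms need superpolynomial time for these classes [BFJ+94], but that model excludes Gaussian elimination. A candidate hard junta appears in [BFKL93]. Applebaum, Barak and Wigderson [ABW10] proved hardness for logarithmic juntas by combining two assumptions, one on planted subgraphs and one on local pseudorandom generators. Under the uniform distribution, cryptographic hardness is known for richer classes, such as constant-depth circuits [Kha93] and depth-three circuits [DV21]. Feldman et al. [FGKP09] reduce juntas and DNFs *to* noisy parity, which gives no lower bound for them.

The closest result is due to Vardi [Var26]. From exponential hardness of LWE he excludes time $n^{o(k/(\log k\log\log n))}$ for *distribution-free* learning of $k$-juntas. His examples are long tables computed from a short ciphertext, so the bound does not apply to learners that rely on uniform inputs. We obtain the same exponent for the uniform distribution. Our LWE assumption has stronger parameters than his (see Section 4.4).

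**Removing noise from LWE.** Banerjee, Peikert and Rosen [BPR12] remove noise by rounding. Their reduction and its refinements [AKPW13, BGM+16] need a modulus that grows with the number of samples. A junta that reads even one residue then has a truth table larger than the sample, so no useful bound follows. Chained constructions [Kim20, DJK26] allow a polynomial modulus, but they use a growing number of LWE evaluations for each output.

**Techniques.** We first pass to LWE with a sparse secret. This step follows the lossy-matrix argument of Goldwasser et al. [GKPV10]. Reductions to binary and sparse secrets appear in [Mic18, GVV22], and we include a short proof of the variant we need.

The new step applies a random invertible affine map to nine samples. We choose its distribution so that two things hold together: the noise never changes the label, and the transformed input is exactly uniform. One ingredient is the rerandomization of a product familiar from Beaver's multiplication triples [Bea91].

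## 2 Setup and definitions

Logarithms are in base two. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, and a distribution on a finite set with its probability mass function.

### 2.1 Juntas and learning from uniform samples

A function on $\{-1,1\}^n$ is a *$k$-junta* if it depends on at most $k$ coordinates. It then has degree at most $k$ and at most $2^k$ nonzero Fourier coefficients. A Boolean $k$-junta is also a decision tree, a DNF and a CNF of size at most $2^k$.

An *example* of $f$ is a pair $(x,f(x))$ with $x$ uniform. An algorithm *learns a class in time $T$ to error $\varepsilon$* if, for every $f$ in the class, it uses independent examples to output, with probability at least $2/3$, a hypothesis with error at most $\varepsilon$. Both producing and evaluating the hypothesis must take time at most $T$. Its form is unrestricted.

The *advantage* of a circuit on two distributions is the absolute difference of its acceptance probabilities.

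**Definition 1.** A distribution over functions $f:\{-1,1\}^n\to\{-1,1\}$ is *$T$-pseudorandom* if, for every $m\le T$, each circuit of size at most $T$ has advantage at most $1/T$ in distinguishing

- $m$ independent examples of one random $f$, from
- $m$ independent uniform points with independent uniform labels.

### 2.2 Learning with errors

Let $\chi_0$ be a distribution on the integers, and draw a secret $u\in\mathbb Z_Q^N$ uniformly. An LWE sample [Reg09] is $(v,\langle v,u\rangle+e \bmod Q)$, where $v\in\mathbb Z_Q^N$ is uniform and $e\sim\chi_0$.

We call $\mathrm{LWE}(N,Q,\chi_0)$ *$(T,\varepsilon)$-hard* if circuits of size $T$, given up to $T$ samples, distinguish them from uniform pairs with advantage at most $\varepsilon$.

**Assumption 2 ($\mathrm{LWE}_\beta$, for $0<\beta\le1$).** There are constants $c_0,C>0$ with the following property. For every large $N$ there are a power of two $Q\in[N^{40},N^C]$ and a distribution $\chi_0$ on integers of absolute value at most $Q/N^{40}$ such that $\mathrm{LWE}(N,Q,\chi_0)$ is $(2^{c_0N^\beta},2^{-c_0N^\beta})$-hard.

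A natural choice is $Q\approx N^{41}$ with Gaussian noise of width about $\sqrt N$, truncated at $N$. The best known attacks on these parameters take time $2^{\Theta(N)}$, which corresponds to $\beta=1$.

We use one standard fact.

**Fact 3 (Leftover hash lemma [HILL99]).** Let $h:\mathcal X\to\mathcal Y$ be a random function with $\Pr[h(x)=h(x')]\le1/|\mathcal Y|$ for all $x\ne x'$. Let $x$ be uniform in $\mathcal X$ and independent of $h$. Then $(h,h(x))$ is within total variation distance $\frac12\sqrt{|\mathcal Y|/|\mathcal X|}$ of $h$ paired with an independent uniform element of $\mathcal Y$.

It is convenient to write samples in homogeneous form. For $\sigma\in\mathbb Z_q^\ell$, put $\bar\sigma=(1,\sigma)$. Let $D^q_{\sigma,\chi}$ be the distribution of $x=(x_0,\dots,x_\ell)\in\mathbb Z_q^{\ell+1}$ obtained by drawing $x_1,\dots,x_\ell$ uniformly, drawing $e\sim\chi$ independently, and choosing $x_0$ so that
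$$\langle x,\bar\sigma\rangle=e \pmod q .$$

## 3 Basic Reduction and Main Theoretical Results

Let $q$ be a power of two, and let $H=\{0,\dots,q/2-1\}$. Write $z\in\mathbb Z_q^9$ as three blocks $(z_{i0},z_{i1},z_{i2})$, for $i=1,2,3$. Define
$$w_i(z)=z_{i0}+z_{i1}z_{i2}\bmod q,\qquad
g(z)=\begin{cases}+1&\text{if at least two of }w_1(z),w_2(z),w_3(z)\text{ lie in }H,\\-1&\text{otherwise.}\end{cases}$$
Adding $q/2$ to each $z_{i0}$ negates $g$, so $g$ is unbiased.

Our hard functions are
$$f_\sigma(X)=g(X\bar\sigma),\qquad X\in\mathbb Z_q^{9\times(\ell+1)} .$$
We write the entries of $X$ in binary, so a uniform matrix is a uniform bit string. If $\sigma$ has $\kappa$ nonzero entries, then $f_\sigma$ depends on at most $9(\kappa+1)\log q$ bits.

The following procedure produces examples of $f_\sigma$ without knowing $\sigma$.

> **Procedure 1: Noise Removal**
>
> 1. Input: nine vectors in $\mathbb Z_q^{\ell+1}$, forming the rows of a matrix $X$.
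> 2. Draw $(B,t,y)$ from the distribution in Lemma 5.
> 3. Compute $BX$ and add $t$ to column $0$. Call the result $X'$.
> 4. Return $(X',y)$.

Our bounds are stated in terms of
$$\Lambda(n,k)=\frac{k\log n}{\log k\,\log\log n}.$$

**Theorem 4 (Pseudorandom juntas).** Assume $\mathrm{LWE}_\beta$. There is $c>0$ such that the following holds for all large $n$ and all $2\le k\le\log n$. If $T=2^{c\Lambda(n,k)^\beta}$ is at least $n$, then some distribution over Boolean $k$-juntas on $\{-1,1\}^n$ is $T$-pseudorandom.

The theorem rests on two lemmas. The first is our main technical result.

**Lemma 5 (Noise removal).** Let $M$ and $q\ge(2M)^{40}$ be powers of two, and let $\chi$ be a distribution supported on $M$ consecutive integers. There is a distribution over triples
$$(B,t,y)\in \mathrm{GL}_9(\mathbb Z_q)\times\mathbb Z_q^9\times\{-1,1\}$$
such that, for an independent $e\sim\chi^{\otimes9}$:

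1. $Be+t$ is exactly uniform on $\mathbb Z_q^9$;
2. $g(Be+t)=y$ with probability one.

**Lemma 6 (Sparse secrets).** Let $q\le Q$ be powers of two, and let $\chi_0$ be supported on integers of absolute value at most $Q/q$. Suppose that $\mathrm{LWE}(N,Q,\chi_0)$ is $(T_0,\varepsilon)$-hard and that
$$\binom{\ell}{\kappa}\ge4^NQ^{N+\kappa}.\tag{1}$$
Let $\sigma$ be the indicator vector of a uniform $\kappa$-element set $I\subseteq[\ell]$. Then there is a distribution $\chi$ on $3(\kappa+1)$ consecutive integers, not depending on $I$, with the following property. Every circuit of size $T_0-m\cdot\mathrm{poly}(\ell,N,\log Q)$ distinguishes $m$ samples of $D^q_{\sigma,\chi}$ from $m$ uniform vectors with advantage at most $2m\varepsilon+2^{1-N}$.

We now prove Lemma 6 and deduce the theorem. Lemma 5 is proved in Section 4.

*Proof of Lemma 6.* Consider $m$ independent LWE secrets that share the same $\ell+1$ vectors $v$. Replacing their noisy inner products by uniform values, one secret at a time, changes the acceptance probability by at most $m\varepsilon$. We use this observation twice. Each reduction below adds $m\cdot\mathrm{poly}(\ell,N,\log Q)$ gates, and its own random choices can be fixed by averaging.

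We first work modulo $Q$. Let $\chi_1$ be the law of a sum of $\kappa+1$ independent draws from $\chi_0$. Each of the following experiments outputs $m$ vectors $(a_0,\dots,a_\ell)$.

- $G_0$: The vectors are drawn from $D^Q_{\sigma,\chi_1}$.
- $G_1$: Draw $v_1,\dots,v_\ell\in\mathbb Z_Q^{N+\kappa}$ uniformly and set $v_0=-\sum_{i\in I}v_i$. Each output has $a_i=\langle v_i,u\rangle+e_i$, with a fresh uniform $u$ and fresh $e_i\sim\chi_0$.
- $G_2$: The same as $G_1$, except that $v_0$ is uniform and independent.
- $G_3$: The vectors are uniform.

Split $u=(u',u'')$ and $v_i=(v_i',v_i'')$ into their first $\kappa$ and last $N$ coordinates, so that
$$a_i=\langle v_i',u'\rangle+\big[\langle v_i'',u''\rangle+e_i\big].\tag{2}$$

*$G_0$ versus $G_1$.* Except with probability $2^{\kappa}2^{-(N+\kappa)}=2^{-N}$, the vectors $(v_i)_{i\in I}$ are linearly independent modulo $2$. In that case they extend to a basis of $\mathbb Z_Q^{N+\kappa}$. Change basis so that they become the first $\kappa$ unit vectors, and apply the dual change to each $u$. The vectors $v_i$ with $i\in[\ell]\setminus I$ and the secrets $u$ remain uniform and independent. Indexing the coordinates of $u'$ by $I$, we now have
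$$a_i=u_i'+e_i\quad(i\in I),\qquad a_0=e_0-\sum_{i\in I}u_i'.$$

For $i\in[\ell]\setminus I$, replace the bracket in (2) by a uniform value. The reduction chooses $I$ and everything outside these brackets itself, so the replacement costs at most $m\varepsilon$. Afterwards $a_1,\dots,a_\ell$ are uniform and independent of $(e_i)_{i\in I\cup\{0\}}$, and
$$\langle a,\bar\sigma\rangle=e_0+\sum_{i\in I}e_i.$$
This is $G_0$.

*$G_1$ versus $G_2$.* For distinct sets $I$ and $I'$, the difference $\sum_{I}v_i-\sum_{I'}v_i$ is uniform, since some $v_i$ has coefficient $\pm1$. By Fact 3 and (1), the tuple $(v_0,\dots,v_\ell)$ in $G_1$ is within distance $2^{-N}$ of uniform. The outputs depend on $I$ only through this tuple.

*$G_2$ versus $G_3$.* Replace all the brackets in (2) by uniform values, at cost $m\varepsilon$.

Altogether, the advantage between $G_0$ and $G_3$ is at most $2m\varepsilon+2^{1-N}$.

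It remains to reduce the modulus. Put $D=Q/q$ and write $a_i=Dx_i+r_i$ with $0\le r_i<D$. In $G_3$ the vector $x$ is uniform. In $G_0$, with $e\sim\chi_1$ denoting the noise,
$$\langle x,\bar\sigma\rangle=\Big\lfloor \Big(e-\sum_{i\in I}r_i\Big)\Big/D\Big\rfloor \pmod q .$$
The coordinates $x_1,\dots,x_\ell$ are uniform and independent of $(e,r_1,\dots,r_\ell)$. Hence $x\sim D^q_{\sigma,\chi}$, where $\chi$ is the law of the floor above. This law does not depend on $I$. Since $|e|\le(\kappa+1)D$, it is supported on $\{-2\kappa-1,\dots,\kappa+1\}$. ∎

**Remark.** After rounding, the width of the noise depends only on $\kappa$. We can therefore take $q=\mathrm{poly}(\kappa)$ in Lemma 5, and the junta reads $O(\log\kappa)$ bits for each nonzero entry of the secret.

*Proof of Theorem 4.* We first analyze Procedure 1.

Suppose that its nine inputs are independent samples of $D^q_{\sigma,\chi}$. Then $X\bar\sigma=e\sim\chi^{\otimes9}$ and $X'\bar\sigma=Be+t$. Because $B$ is invertible, columns $1,\dots,\ell$ of $X'$ are uniform conditionally on $(B,t,y,e)$. By Lemma 5, $X'\bar\sigma$ is uniform as well, and it is independent of those columns. The columns and $X'\bar\sigma$ together determine $X'$ bijectively. Thus $X'$ is uniform and $y=f_\sigma(X')$.

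Suppose instead that the inputs are uniform. Then $X'$ is uniform and independent of $(B,t,y)$. The label $y$ is a uniform sign, by Lemma 5 and the fact that $g$ is unbiased.

We now choose parameters. We may take $c\le1$. Then $T\ge n$ forces $k/\log k\ge\log\log n$, so $k$ is large. Let $\kappa+1$ be the largest power of two such that
$$360(\kappa+1)\log(8(\kappa+1))\le k.$$
Thus $\kappa=\Theta(k/\log k)$. Set
$$M=4(\kappa+1),\qquad q=(2M)^{40},\qquad \ell=\Big\lfloor\frac{n}{9\log q}\Big\rfloor-1,\qquad N=\Big\lfloor\frac{\kappa\log n}{10C\log\log n}\Big\rfloor .$$
Take $\sigma$ as in Lemma 6, and pad the input of $f_\sigma$ to $n$ bits with irrelevant variables. The resulting function depends on at most $9(\kappa+1)\log q\le k$ bits.

For large $n$ we have $N=\Theta(\Lambda(n,k))$ and $2M\le N\le\log^2n$. Let $Q$ and $\chi_0$ be given by Assumption 2. Since $q\le N^{40}\le Q$, the noise $\chi_0$ is bounded by $Q/q$. Moreover $\ell/\kappa\ge\sqrt n$ and $\log Q\le2C\log\log n$, so
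$$\log\big(4^NQ^{N+\kappa}\big)\le5CN\log\log n\le\tfrac12\kappa\log n\le\log\binom\ell\kappa .$$
Hence Lemma 6 applies, and its distribution $\chi$ satisfies the hypothesis of Lemma 5.

Take a circuit of size $T$ that reads at most $T$ examples. Composing it with Procedure 1, and fixing the procedure's random choices and the padding bits by averaging, gives a distinguisher as in Lemma 6 with $m\le9T$. Since $T\ge n$, its size plus the overhead in that lemma is $T^{O(1)}$. For small enough $c$ this is at most $2^{c_0N^\beta}$, and the advantage is at most
$$18T\cdot2^{-c_0N^\beta}+2^{1-N}\le1/T.\qquad∎$$

### 3.1 Application: Learning Decision Trees under the Uniform Distribution

**Corollary 7.** Assume $\mathrm{LWE}_\beta$. There is $c>0$ such that the following holds for all large $n$ and all $2\le k\le\log n$ with $T=2^{c\Lambda(n,k)^\beta}\ge n$. None of these classes can be learned from noiseless uniform examples in time $T$ to error $\frac12-\frac1T$:

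- $k$-juntas;
- decision trees, DNFs or CNFs of size $2^k$;
- intersections of $2^k$ halfspaces over $\{-1,1\}^n$;
- Boolean functions of degree at most $k$ with at most $2^k$ nonzero Fourier coefficients.

In particular, $\mathrm{LWE}_1$ implies that size-$n$ decision trees need time $n^{\Omega(\log n/(\log\log n)^2)}$. For any $\beta>1/2$, $\mathrm{LWE}_\beta$ implies that they need superpolynomial time.

*Proof.* Each class contains all Boolean $k$-juntas. For the third class, use the CNF and note that a clause is a halfspace.

Given a learner, run it for $T$ steps and test its hypothesis on $\lceil100T^2\rceil$ fresh examples. Accept if the empirical error is at most $\frac12-\frac1{2T}$. By Hoeffding's inequality, this test accepts examples of any $k$-junta with probability at least $0.6$. It accepts random labels with probability at most $0.1$.

The test has circuit size $T^{O(1)}$. This contradicts Theorem 4 when $c$ is a small enough fraction of the constant there.

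For the last two claims, take $k=\lfloor\log n\rfloor$. Then $\Lambda(n,k)^\beta=\Theta\big((\log n/\log\log n)^{2\beta}\big)$. ∎

**Comparison with known algorithms.** At constant accuracy, size-$s$ trees [EH89, HKY17], $s$-term DNFs [Ver90] and intersections of $s$ halfspaces [Kan14] can all be learned from uniform examples in time $n^{O(\log s)}$. Under $\mathrm{LWE}_1$, for $s=n$, none of these exponents can be improved by more than a factor $O((\log\log n)^2)$. This holds even for a learner that uses as many examples as its running time allows.

### 3.2 Application: Hyperparameter Optimization from Uniform Samples

An optimizer need not learn its objective, so we give a separate reduction. Minimizing an arbitrary sparse quadratic is already NP-hard. We therefore use objectives whose only difficulty lies in finding the hyperparameters that interact.

Let $\mathcal O_{n,d}$ be the class of sums of a Boolean $d$-junta and a linear function with coefficients in $\{-1,0,1\}$. These have degree at most $d$ and at most $2^d+n$ monomials. The sparse recovery step of Harmonica finds such a function in time $n^{O(d)}$ [HKY17]. It can then be minimized in time $2^{O(d)}\mathrm{poly}(n)$.

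**Corollary 8.** Assume $\mathrm{LWE}_\beta$. There is $c>0$ such that the following holds for all large $n$ and all $3\le d\le\log n$ with $T=2^{c\Lambda(n,d)^\beta}\ge n$. No algorithm running in time $T$, given exact evaluations at independent uniform points, finds a minimizer of every $F\in\mathcal O_{n,d}$ with probability $2/3$.

*Proof.* Let $f$ be the $(d-1)$-junta on $n-1$ variables from Theorem 4. Set aside one example $(r,y)$, and define
$$F(x_0,x)=-x_0f(x)-\sum_{i=1}^{n-1}r_ix_i .$$
Then $F\in\mathcal O_{n,d}$, and its unique minimizer is $(f(r),r)$.

Each remaining example of $f$, together with a uniform sign $x_0$, gives an example of $F$. Run the optimizer on these examples, and accept if the first coordinate of its answer equals $y$. The acceptance probability is at least $2/3$ for true labels and at most $1/2$ for random labels. For small enough $c$, this contradicts Theorem 4. ∎

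## 4 Noise Removal: The Full Construction

We now prove Lemma 5. Let
$$S=\{w\in\mathbb Z_q^3:\text{ at least two coordinates of }w\text{ lie in }H\}.$$
The goal is to make $w(Be+t)$ exactly uniform on $S$.

The proof has three steps. The product in $w_i$ makes the noise one-sided, which lets us reach the boundary of $H$ without crossing it. This gives a distribution supported on $S$ and pointwise close to uniform. Finally, the majority rule always leaves one coordinate unconstrained, and we use that coordinate to cancel the remaining error.

### 4.1 One-sided noise

Subtract a most likely value from the noise, absorbing the shift into $t$. We may then assume that $\chi(0)\ge1/M$ and that $\chi$ is supported on $[-(M-1),M-1]$.

For one block $(e_0,e_1,e_2)$ of noise, define the integers
$$\tilde e_0=e_0,\qquad\tilde e_1=M\tilde e_0+e_1,\qquad\tilde e_2=M\tilde e_1+e_2,\qquad P=\tilde e_0+\tilde e_1\tilde e_2 .$$
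We have $|\tilde e_1|\ge|\tilde e_0|$. If $\tilde e_1\neq0$, then $\tilde e_2$ is nonzero and has the same sign. Thus $\tilde e_1\tilde e_2\ge|\tilde e_0|$ in all cases. Also $|\tilde e_j|\le M^{j+1}-1$. It follows that
$$0\le P<M^5 .$$

Put $J=4M^5$, a power of two. Draw $U$ uniformly from $\{0,\dots,J-1\}$, independently of the noise, and set
$$\xi=(e_0,e_1,e_2,U),\qquad Y=P+U,\qquad p=\Pr[\xi=0].$$
We will use the following properties:

- $0\le Y<2J$, and $Y$ is uniform modulo $J$.
- Every entry of $\xi$ has absolute value less than $J$.
- $\xi=0$ implies $Y=0$, and $p\ge1/(M^3J)$.

The three blocks give independent copies $(\xi_j,Y_j)$, for $j=1,2,3$.

**Definition 9.** A distribution on $\mathbb Z_q^3$ is *basic* if it is the law of a vector $w$ with
$$w_j=a_j+b_jY_j\quad(j\ne i),\qquad w_i=a_i+b_iY_i+\sum_{j\ne i}\langle\lambda_j,\xi_j\rangle ,$$
for some fixed $i\in\{1,2,3\}$, offsets $a_j\in\mathbb Z_q$, odd $b_j\in\mathbb Z_q$, and vectors $\lambda_j\in\mathbb Z_q^4$. Let $\mathcal C$ be the cone of nonnegative linear combinations of basic distributions.

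**Lemma 10.** For every basic $\mu$ there is a random pair $(B,t)$, independent of $e$ and with $B$ invertible, such that $z=Be+t$ has the following properties. The vector $w(z)$ has law $\mu$. The six coordinates $z_{j1},z_{j2}$ are uniform and independent of $w(z)$.

*Proof.* Draw $U_1,U_2,U_3$, and map the $j$th block of $e$ to
$$(z_{j0},z_{j1},z_{j2})=\big(a_j+b_jU_j+b_j\tilde e_{j0},\ \ b_j\tilde e_{j1},\ \ \tilde e_{j2}\big).$$
This gives $w_j=a_j+b_jY_j$. The linear part is triangular with diagonal $(b_j,b_j,1)$, so it is invertible modulo $q$.

Next add $\sum_{j\ne i}\langle\lambda_j,\xi_j\rangle$ to $z_{i0}$. This is an affine function of the other two blocks, so the map remains invertible. Now $w(z)$ has law $\mu$.

Finally, in each block draw fresh uniform $r_1,r_2\in\mathbb Z_q$ and apply
$$(z_0,z_1,z_2)\mapsto(z_0-r_2z_1-r_1z_2-r_1r_2,\ \ z_1+r_1,\ \ z_2+r_2).$$
This invertible affine map preserves $z_0+z_1z_2$. It makes the last two coordinates uniform and independent of everything drawn earlier. ∎

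It remains to show that $\mathbf 1_S\in\mathcal C$.

### 4.2 An approximate mixture

For odd $b$, let $A(a,b)$ be the law of $a+bY$ on $\mathbb Z_q$. Let $\mathcal C_1$ be the cone generated by these laws. It is closed under translation, and it contains the constant function $1=\sum_aA(a,1)$. The tensor product of any three members of $\mathcal C_1$ lies in $\mathcal C$.

For $a\in H$, define the inward direction by $\operatorname{dir}(a)=1$ if $a<q/4$, and $\operatorname{dir}(a)=-1$ otherwise. Put
$$\rho=\sum_{a\in H}A(a,\operatorname{dir}(a)),\qquad \varepsilon=\frac{64J^2}{pq}.$$

**Lemma 11.** There is a function $\eta$ on $\mathbb Z_q$ such that
$$\eta-\tfrac12\rho\in\mathcal C_1\qquad\text{and}\qquad\mathbf 1_H\le\eta\le(1+\varepsilon)\mathbf 1_H .$$

*Proof.* Start with
$$\eta_0=\frac12\sum_{a=0}^{q/2-2J}A(a,1)+\frac12\sum_{a=2J-1}^{q/2-1}A(a,-1).$$
This sum includes every term of $\rho/2$. It satisfies $0\le\eta_0\le\mathbf 1_H$, and it equals $1$ on $[2J-1,\,q/2-2J]$. So it falls short of $\mathbf 1_H$ at fewer than $4J$ points.

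Let $W=q/(16J)$. For $a\in H$, define
$$G_a=\frac1W\sum_{b\in\{1,3,\dots,2W-1\}}A(a,\,b\operatorname{dir}(a)).$$
Since $0\le bY<q/4$, this distribution is supported on $H$. Its value at $a$ is $p_0=\Pr[Y=0]\ge p$. Its value at any other point is at most $1/W$, because for each nonzero value of $Y$ at most one $b$ reaches that point.

Now set
$$\eta=\eta_0+\sum_{a\in H}\frac{1-\eta_0(a)}{p_0}\,G_a .$$
At $x\in H$, the term $a=x$ raises the value to exactly $1$. The other terms add at most $4J/(pW)=\varepsilon$. ∎

### 4.3 Exact correction

Call a function $\theta:\mathbb Z_q\to\mathbb R$ *balanced* if it sums to zero on every residue class modulo $J$. A balanced function averages to zero on every coset of every subgroup containing $J\mathbb Z_q$.

Below, $\mathbb E_b$ averages over all odd $b\in\mathbb Z_q$.

**Lemma 12.** Every balanced $\theta$ can be written as
$$\theta=\mathbb E_b\sum_{x\in\mathbb Z_q}\tau(x,b)A(x,b),\qquad\text{with }\|\tau\|_\infty\le2J\|\theta\|_\infty .$$

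*Proof.* Let $Y'$ be an independent copy of $Y$. Define
$$R\varphi(x)=\mathbb E\,\varphi\big(x+b(Y'-Y)\big),$$
and let $\bar\varphi(x)$ be the average of $\varphi$ over $x+2J\mathbb Z_q$.

Take a balanced $\varphi$, and condition on $\delta=Y'-Y$, so that $|\delta|<2J$. Suppose $\delta\ne0$, and let $2^v$ be the largest power of two dividing it. Then $b\delta$ is uniform on $2^v\mathbb Z_q\setminus2^{v+1}\mathbb Z_q$. Hence $\mathbb E_b\,\varphi(x+b\delta)$ is twice the average of $\varphi$ over $x+2^v\mathbb Z_q$, minus its average over $x+2^{v+1}\mathbb Z_q$. This equals $0$ if $J\nmid\delta$, and $-\bar\varphi(x)$ if $\delta=\pm J$. Therefore
$$R\varphi=\alpha_0\varphi-\alpha_1\bar\varphi,\qquad\text{where }\alpha_0=\Pr[\delta=0],\quad\alpha_1=\Pr[|\delta|=J].$$

Since $Y$ is uniform modulo $J$, we have $\alpha_0+\alpha_1=1/J$. Writing $Y'=P'+U'$ and using $|P-P'|<J/4$, we also have
$$\alpha_0=\mathbb E\,\frac{J-|P-P'|}{J^2}\ge\frac3{4J}.$$
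Thus $\alpha_0-\alpha_1\ge1/(2J)$.

Choose
$$\varphi=\frac1{\alpha_0}\Big(\theta+\frac{\alpha_1}{\alpha_0-\alpha_1}\bar\theta\Big).$$
This function is balanced, and $\bar\varphi=\bar\theta/(\alpha_0-\alpha_1)$. So $R\varphi=\theta$. Moreover,
$$\|\varphi\|_\infty\le\frac{\|\theta\|_\infty}{\alpha_0-\alpha_1}\le2J\|\theta\|_\infty.$$

Set $\tau(x,b)=\mathbb E_{Y'}\,\varphi(x+bY')$. At a point $x'$, the sum in the statement equals $\mathbb E\,\tau(x'-bY,b)=R\varphi(x')=\theta(x')$. ∎

A function on $\mathbb Z_q^3$ is *balanced along $i$* if it is balanced in $w_i$ for every setting of the other coordinates. Define
$$S_i=\{w:w_j\in H\text{ for both }j\ne i\},\qquad\Sigma_i(w)=\prod_{j\ne i}\rho(w_j).$$
Then $S=S_1\cup S_2\cup S_3$.

**Lemma 13.** Let $\Theta$ be supported on $S_i$ and balanced along $i$. Then $K\Sigma_i+\Theta\in\mathcal C$ for every $K\ge2J\|\Theta\|_\infty/p^2$.

*Proof.* By symmetry, take $i=3$. For $a=(a_1,a_2)\in H^2$, apply Lemma 12 to $\theta_a=\Theta(a_1,a_2,\cdot)$, obtaining coefficients $\tau_a$.

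Let $\mu_{a,x,b}$ be the law of
$$\Big(a_1+\operatorname{dir}(a_1)Y_1,\ \ a_2+\operatorname{dir}(a_2)Y_2,\ \ x+bY_3+L\Big),\qquad L=\langle\lambda_1,\xi_1\rangle+\langle\lambda_2,\xi_2\rangle,$$
where $\lambda_1,\lambda_2\in\mathbb Z_q^4$ are uniform and independent. This is a mixture of basic distributions. Summing over $x$ makes the third factor constant, so
$$\sum_{a\in H^2}\mathbb E_b\sum_x\mu_{a,x,b}=\Sigma_3 .\tag{3}$$

We claim that
$$\mathbb E_b\sum_x\tau_a(x,b)\,\mu_{a,x,b}=p^2\,\mathbf 1_{\{a\}}\otimes\theta_a .\tag{4}$$
Condition on $(\xi_1,\xi_2)$. The first two coordinates are then fixed. In the third coordinate, the left side is $\theta_a$ convolved with the law of $L$.

- If $(\xi_1,\xi_2)=0$, the first two coordinates equal $a$ and $L=0$. This event has probability $p^2$.
- Otherwise, $L$ is uniform on the subgroup generated by the entries of $\xi_1$ and $\xi_2$. Some entry is a nonzero integer of absolute value less than $J$. Since $q$ and $J$ are powers of two, the subgroup contains $J\mathbb Z_q$. The convolution therefore vanishes.

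This proves (4). Combining (3) and (4) gives
$$K\Sigma_3+\Theta=\sum_{a\in H^2}\mathbb E_b\sum_x\Big(K+\frac{\tau_a(x,b)}{p^2}\Big)\mu_{a,x,b},$$
and every coefficient is nonnegative. ∎

**Lemma 14.** Let $\Delta$ be supported on $S$, with zero sum on every coset of $(J\mathbb Z_q)^3$. Then $\Delta=\Theta_1+\Theta_2+\Theta_3$, where each $\Theta_i$ is supported on $S_i$, is balanced along $i$, and satisfies $\|\Theta_i\|_\infty\le15\|\Delta\|_\infty$.

*Proof.* For a function $\theta$ on $\mathbb Z_q$, define
$$\Pi\theta(x)=\mathbf 1_H(x)\,\frac{2J}{q}\sum_{x'\equiv x\ (\mathrm{mod}\ J)}\theta(x').$$
This spreads the sum on each residue class evenly over the part of that class in $H$. Hence $\theta-\Pi\theta$ is balanced. Also $\|\Pi\theta\|_\infty\le2\|\theta\|_\infty$, and the factor $2$ can be dropped when $\theta$ is supported on $H$. Let $\Pi_i$ denote this operator acting on coordinate $i$.

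Write $\Delta=\Delta_1+\Delta_2+\Delta_3$, where the summands have disjoint supports and $\Delta_i$ is supported on $S_i$. Put
$$\Gamma_0=\sum_i\Pi_i\Delta_i,\qquad\Gamma_i=\Pi_i\Gamma_{i-1}\quad(i=1,2,3).$$
All the $\Gamma_i$ are supported on $H^3$ and bounded in absolute value by $6\|\Delta\|_\infty$. They have the same coset sums as $\Delta$, namely zero. Since $\Gamma_3$ is constant on the intersection of each coset with $H^3$, it vanishes.

The functions
$$\Theta_i=(\Delta_i-\Pi_i\Delta_i)+(\Gamma_{i-1}-\Gamma_i)$$
therefore sum to $\Delta$. Each is supported on $S_i$, balanced along $i$, and bounded by $(3+12)\|\Delta\|_\infty$. ∎

*Proof of Lemma 5.* Checking the cases with exactly two and exactly three coordinates in $H$ gives
$$\mathbf 1_S(w)=\sum_{i=1}^3\Big(\tfrac13+\tfrac23\mathbf 1_H(w_i+q/2)\Big)\prod_{j\ne i}\mathbf 1_H(w_j).$$
Let $F$ be the function obtained by replacing every $\mathbf 1_H$ on the right by $\eta$. Lemma 11 gives
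$$\mathbf 1_S\le F\le(1+\varepsilon)^3\mathbf 1_S,\qquad F-\tfrac1{12}(\Sigma_1+\Sigma_2+\Sigma_3)\in\mathcal C .$$

Since $J=4M^5$ and $1/p\le M^3J$, we have
$$q\ge2^{31}M^{39}\ge2^{19}J^3/p^3,\qquad\text{so}\qquad\varepsilon\le\frac{p^2}{2^{13}J}.$$
Choose $\gamma$ so that $\gamma F$ has total mass $|S|$, and put $\Delta=\mathbf 1_S-\gamma F$. Then $\frac12\le(1+\varepsilon)^{-3}\le\gamma\le1$. The function $\Delta$ is supported on $S$, and $\|\Delta\|_\infty\le7\varepsilon$.

Every $A(a,b)$ is uniform modulo $J$, because $b$ is odd. Thus $F$ has the same sum on all cosets of $(J\mathbb Z_q)^3$. So does $\mathbf 1_S$, because $J$ divides $q/2$. All coset sums of $\Delta$ therefore vanish.

Apply Lemma 14 to $\Delta$. The resulting functions satisfy
$$\frac{2J\|\Theta_i\|_\infty}{p^2}\le\frac{210J\varepsilon}{p^2}\le\frac{210}{2^{13}}<\frac1{24}\le\frac\gamma{12}.$$
By Lemma 13,
$$\mathbf 1_S=\gamma\Big(F-\frac1{12}\sum_i\Sigma_i\Big)+\sum_i\Big(\frac\gamma{12}\Sigma_i+\Theta_i\Big)\in\mathcal C .$$

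So the uniform distribution on $S$ is a mixture of basic distributions. Translation by $(q/2,q/2,q/2)$ maps $S$ onto its complement and preserves basic distributions. Hence the uniform distribution on the complement is also such a mixture.

To draw $(B,t,y)$, first choose a uniform sign $y$. Choose a basic distribution from the first mixture if $y=1$, and from the second otherwise. Then draw $(B,t)$ by Lemma 10, and let $z=Be+t$.

By construction, $g(z)=y$ with probability one. Since $|S|=q^3/2$, the vector $w(z)$ is uniform on $\mathbb Z_q^3$. The six coordinates $z_{j1},z_{j2}$ are uniform and independent of it. These nine values determine $z$ bijectively, so $z$ is uniform. ∎

### 4.4 Attributes and limitations of the reduction

**Number of examples.** Procedure 1 has no statistical error. The modulus, and hence the size of the junta, does not depend on how many examples the learner requests.

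**Small juntas.** Theorem 4 gives no bound for constant $k$. The factor $\log\log n$ is lost in Lemma 6. Procedure 1 itself applies to every secret. For any $\kappa$, it turns a learner for $O(\kappa\log\kappa)$-juntas into a distinguisher for $\kappa$-sparse LWE with known noise of width $O(\kappa)$ and a suitable modulus $\mathrm{poly}(\kappa)$.

**Strength of the assumption.** Vardi [Var26] assumes hardness against uniform algorithms, with modulus $N^2$, $O(N\log N)$ samples and constant advantage. Assumption 2 has a larger polynomial modulus-to-noise ratio, and it allows circuits, many samples and small advantage. Our theorem therefore does not subsume his. We have not optimized the exponent $40$.

**Choice of samples.** The lower bounds concern independent uniform samples. The same juntas are learnable in polynomial time from chosen queries [KM93]. For hyperparameter optimization under $\mathrm{LWE}_1$, a worst-case running time much below Harmonica's requires either a different sampling scheme or further assumptions on the objective.

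## References

[ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.

[AKPW13] J. Alwen, S. Krenn, K. Pietrzak, D. Wichs. Learning with rounding, revisited. CRYPTO 2013.

[Bea91] D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO 1991.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[BFKL93] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.

[BGM+16] A. Bogdanov, S. Guo, D. Masny, S. Richelson, A. Rosen. On the hardness of learning with rounding over small modulus. TCC 2016.

[BL97] A. Blum, P. Langley. Selection of relevant features and examples in machine learning. Artificial Intelligence, 1997.

[BPR12] A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. EUROCRYPT 2012.

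[DJK26] Y. Ding, A. Jain, I. Komargodski. Pseudorandom functions in NC¹ from LWE/LPN/CDH. arXiv:2608.25213, 2026.

[DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

[EH89] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. Information and Computation, 1989.

[FGKP09] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Computing, 2009.

[GKPV10] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS 2010.

[GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Computing, 1999.

[HKY17] E. Hazan, A. Klivans, Y. Yuan. Hyperparameter optimization: a spectral approach. arXiv:1706.00764, 2017.

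[Kan14] D. Kane. The average sensitivity of an intersection of half spaces. STOC 2014.

[Kha93] M. Kharitonov. Cryptographic hardness of distribution-specific learning. STOC 1993.

[Kim20] S. Kim. Key-homomorphic pseudorandom functions from LWE with small modulus. EUROCRYPT 2020.

[KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Computing, 1993.

[KST09] A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS 2009.

[LMN93] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.

[Mic18] D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing, 2018.

[MOS04] E. Mossel, R. O'Donnell, R. Servedio. Learning functions of $k$ relevant variables. JCSS, 2004.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

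[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[Ver90] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. COLT 1990.
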